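\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\vspace{2mm}\noindent\textit{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Rank-One Measurements Leave Large Feasible Sets\\ Well Beyond the Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

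\begin{abstract}
A real positive semidefinite (PSD) $n\times n$ matrix of rank $r$ is the only PSD matrix consistent with $O(nr)$ random rank-one measurements. We ask how close this count can come to the roughly $nr$ degrees of freedom when a null set of matrices may be ignored. For generic sensing vectors, ignoring a null set gains nothing: either every rank-$r$ matrix is recovered, or an open set of them has feasible points with relative error above one. The least number of measurements that permits the first outcome is exactly $2n$ for $r=1$ and $n\geq3$. It is exactly $2rn-2r^2+r+1$ when $n>2r$ and $n-r$ is a power of two. For arbitrary sensing vectors, recovering almost every rank-one matrix takes at least $3n/2$ measurements. By contrast, $n+1$ suffice if the rank is constrained or if higher-rank sensing matrices are allowed. Finally, i.i.d.\ sampling from any density needs more than $1.1n$ measurements even for one fixed signal.
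\end{abstract}

\section{Introduction}

Given vectors $z_1,\dots,z_m\in\R^n$, let $\cZ(X)=(z_i^\top Xz_i)_{i=1}^m$. A matrix $X_0\succeq0$ can be estimated from $\cZ(X_0)$ by picking any point of the feasible set
\begin{equation}\label{eq:feasible}
F(X_0)=\{X\succeq0:\ \cZ(X)=\cZ(X_0)\}.
\end{equation}
\citet{Kabanava} and \citet{RSK} show that $m>Cnr$ random vectors make this set a single point for all $X_0$ of rank $r$. No regularizer or rank constraint is then needed. \citet{RSK} observe that the order $nr$ is tight, because rank-$r$ matrices have $nr-\binom r2$ degrees of freedom.

Counting parameters does not show whether positivity is as efficient as a rank constraint. For $r=1$, a rank constraint identifies almost every signal from $n+1$ generic measurements. One might hope that a good choice of sensing vectors lets \eqref{eq:feasible} do the same. We prove that it cannot.

\subsection{Contribution}

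We give lower bounds in three settings. For generic sensing vectors, recovery of almost every matrix is equivalent to recovery of every matrix. We find the exact number of measurements this requires for $r=1$ and all $n\geq 3$, and for each $r$ and infinitely many $n$. It is about twice the degrees of freedom when $r\ll n$. For arbitrary sensing vectors and $r=1$, we prove the bound $3n/2$. For i.i.d.\ vectors and a fixed signal, we prove the bound $1.1n$. The first result is sharp. We do not determine the best constants in the other two.

\subsection{Notation}

All matrices are real. We write $\nu(H)$ for the number of negative eigenvalues of a symmetric matrix $H$, and $H=H_+-H_-$ for its decomposition into positive and negative parts. The manifold of PSD matrices of rank exactly $r$ is $\cP_r$. The terms \emph{open} and \emph{almost every}, applied to rank-$r$ matrices, refer to this manifold. Vectors in $\R^n$ are in \emph{general position} if any $n$ or fewer of them are linearly independent. Throughout, $n>2r\geq2$, and
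\[
D=2rn-2r^2+r
\]
is the dimension of the set of symmetric matrices of rank at most $2r$.

\subsection{Related Work}

\parheading{Recovery by Feasibility.} For rank one and random vectors, uniqueness in \eqref{eq:feasible} is due to \citet{DH} and \citet{CL}. \citet{Kabanava} and \citet{RSK} treat general rank, with noise. These are sufficient conditions for particular ensembles.

\parheading{Rank-Constrained Recovery.} Real phase retrieval needs exactly $2n-1$ vectors for all signals, and exactly $n+1$ for almost all \citep{BCE,FMNW}. \citet{Xu26} settles the complex almost-everywhere problem. \citet{Xu15} shows that $D$ linear measurements are needed for injectivity on symmetric rank-$r$ matrices when $n-r$ is a power of two. That argument uses the odd degree of a determinantal variety, as does the earlier work of \citet{FFL}. We use the same tool in Section~\ref{sec:odd}, where we must also control the signature. Injectivity bounds concern \emph{all} matrices, so they do not by themselves restrict almost-everywhere recovery.

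\parheading{Designed Measurements.} For Hermitian matrices, \citet{Chen} and \citet{Kech} construct about $(4r+1)n$ measurements under which every rank-$r$ feasible set is a point. Our matching construction uses their idea of reading the signature off a leading antidiagonal. \citet{BDK} give smaller designs that fail only on a null set.

\parheading{Universal Rigidity.} When the sensing vectors are the edge vectors $e_u-e_v$ of a graph $(V,E)$, our rank-one problem is generic universal rigidity on the line. \citet{JN} asked whether this forces $|E|\geq2|V|-3$. \citet{DJS} proved $|E|\geq\frac32|V|$ for $|V|\geq6$, which is the closest precedent for Theorem~\ref{thm:all}. Their induction deletes a vertex of degree two. A general family of sensing vectors offers no such step, and our proof is different.

\section{Rank-One Matrix Sensing}

We call $(z_1,\dots,z_m)\in(\R^n)^m$ a \emph{design}. A design \emph{recovers} $X_0$ if $F(X_0)=\{X_0\}$. It \emph{loses} $X_0$ if some $X\in F(X_0)$ satisfies
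\[
\|X-X_0\|_F>\|X_0\|_F,
\]
so that a feasible point is a worse estimate than the zero matrix. Following \citet{Kech}, a design is \emph{$r$-complete} if it recovers every PSD matrix of rank at most $r$. Adding vectors to a design can only shrink its feasible sets.

\begin{lemma}\label{lem:basic}
\emph{(a)} A design is $r$-complete if and only if $\ker\cZ$ contains no $H\neq0$ with $\nu(H)\leq r$.
\emph{(b)} The $r$-complete designs form an open subset of $(\R^n)^m$.
\emph{(c)} If $\ker\cZ$ contains an invertible $H$ with $1\leq\nu(H)\leq r$, then the design loses a nonempty open subset of $\cP_r$.
\end{lemma}

Parts (a) and (b) are known \citep{Kech,Carmeli}. Appendix~\ref{app:basic} proves all three.

\subsection{Three Economical Designs}\label{sec:examples}

The following standard examples show what a lower bound has to contend with.

\parheading{Higher-rank sensing matrices.} Measure the first $r$ rows of $X_0$ and its trace, as in \citet{BDK}. Almost every $X_0\in\cP_r$ has an invertible leading $r\times r$ block. The Schur complement of this block in any feasible $X$ is PSD with trace zero, so $X=X_0$. This takes one measurement more than the degrees of freedom. Our lower bounds must therefore use the rank of the sensing matrices.

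\parheading{A degenerate rank-one design.} The vectors $e_j$ and $e_k+e_j$, for $k\leq r$ and $k<j$, determine the same rows and the trace. Hence $(r+1)n-\binom{r+1}2$ rank-one measurements recover almost every $X_0\in\cP_r$. For $r=1$ this number is $2n-1$.

\parheading{Nearly parallel vectors.} Take a basis $z_1,\dots,z_n$ together with its sum. Suppose the numbers $\ip{z_i}{x}$ are nonzero and have a common sign. For $X\in F(xx^\top)$, the vectors $X^{1/2}z_i$ then attain equality in the triangle inequality, which forces $X=xx^\top$. If the basis vectors are nearly parallel, this covers all but an arbitrarily small fraction of the sphere. Failure on a small set is thus much cheaper than failure on a null set.

\section{Main Results}

Let $m^*(n,r)$ be the least size of an $r$-complete design.

\begin{theorem}\label{thm:generic}
Let $n>2r\geq2$.
\begin{enumerate}
\item[(a)] For every $m$, Lebesgue-almost every design either is $r$-complete or loses a nonempty open subset of $\cP_r$.
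\item[(b)] We have $m^*(n,r)\leq 2rn-2r^2+r+1$. Equality holds if $r=1$ or if $n-r$ is a power of two. In particular, $m^*(n,1)=2n$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:generic}. Together with Lemma~\ref{lem:basic}(b), the theorem gives an exact limit for random designs.

\begin{coro}\label{cor:density}
Suppose that $r=1$ or that $n-r$ is a power of two, and draw the design from any density on $(\R^n)^m$. If $m\leq D$, then almost surely it loses a nonempty open subset of $\cP_r$. If $m=D+1$ and the density is everywhere positive, then with positive probability it is $r$-complete.
\end{coro}

Rescaling a sensing vector does not change the feasible sets, so the corollary also covers densities on the sphere. Hence no choice of density brings the constant $C$ of \citet{RSK} below $2$, even if a null set of matrices is discarded.

The second example of Section~\ref{sec:examples} shows that degenerate designs can escape Theorem~\ref{thm:generic}(a). They still cannot approach the degrees of freedom.

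\begin{theorem}\label{thm:all}
Let $n\geq3$. Every design with $m<3n/2$ loses a nonempty open subset of $\cP_1$.
\end{theorem}

The lost sets in these theorems may have small measure, as in the third example. That example relies on dependence among the sensing vectors. With independent sampling, a linear excess is needed even for one signal.

\begin{theorem}\label{thm:iid}
Fix $x\neq0$, and let $z_1,\dots,z_m$ be i.i.d.\ with any density on $\R^n$, which may depend on $x$. If $m\leq1.1n$, then with probability at least $1-2^{1-n/25}$ the set $F(xx^\top)$ contains a positive definite matrix.
\end{theorem}

Theorems~\ref{thm:all} and~\ref{thm:iid} are proved in Sections~\ref{sec:all} and~\ref{sec:iid}.

\section{Applications}

\subsection{Wide Quadratic Networks Need More Samples Than Narrow Ones}

A one-layer network with quadratic activations and weights $U\in\R^{n\times p}$ computes $z\mapsto z^\top UU^\top z$. \citet{RSK} deduce from their theorem that any interpolating network recovers a rank-$r$ teacher from $O(nr)$ samples, regardless of its width. Width nevertheless has a cost. A student of width one identifies almost every one-neuron teacher from $n+1$ generic inputs. For every interpolating student of width $n$ to do so, $2n$ generic inputs are necessary, and $3n/2$ are necessary however the inputs are chosen in advance.

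\subsection{Trace Minimization Saves Exactly One Measurement}

\citet{RSK} note that trace minimization improves their sampling rate by at most a constant factor. For optimal designs in real phase retrieval, the saving can be stated exactly.

\begin{coro}\label{cor:trace}
Let $n\geq3$. The least number of vectors for which every $xx^\top$ is the unique trace minimizer in $F(xx^\top)$ is $2n-1$. The least number for which it is always the only point of $F(xx^\top)$ is $2n$.
\end{coro}

\subsection{A Spherical Version of McMullen's Problem}

McMullen asked for the largest $m$ such that any $m$ points in general position in $\R^d$ can be put in convex position by a projective transformation. \citet{Larman} proved that $2d+1$ points always can, and conjectured that this is best possible. \citet{RA} gave an upper bound of about $5d/2$. If the points must land on a sphere, Larman's number is the exact answer for generic configurations.

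\begin{coro}\label{cor:sphere}
Let $d\geq2$. Almost every configuration of $2d+1$ points in $\R^d$ is mapped into the unit sphere by some projective transformation. For a nonempty open set of configurations of $2d+2$ points, no such transformation exists.
\end{coro}

Corollaries~\ref{cor:trace} and~\ref{cor:sphere} are proved in Appendix~\ref{app:cor}.

\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}

We first show that, for a generic design, any kernel element can be deformed into an invertible one with the same number of negative eigenvalues. This gives part (a). We then produce kernel elements when $m=D$, and finally construct a complete design with $m=D+1$.

\subsection{From One Failure to an Open Set of Failures}

\begin{lemma}\label{lem:sard}
Almost every design has the following property. Let $0\neq H\in\ker\cZ$ and $I=\{i:Hz_i=0\}$. Let $\cM$ be the manifold of symmetric matrices that have the same rank as $H$ and annihilate $z_i$ for all $i\in I$. Then the map $H'\mapsto(z_i^\top H'z_i)_{i\notin I}$ on $\cM$ is a submersion at $H$.
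\end{lemma}

This is an application of Sard's theorem, carried out in Appendix~\ref{app:sard}.

\begin{prop}\label{prop:lift}
Let $m\geq n$. For almost every design and every nonzero $H\in\ker\cZ$, there is an invertible $\widehat H\in\ker\cZ$ with $\nu(\widehat H)=\nu(H)\geq1$.
\end{prop}

\begin{proof}
Take a design in general position that satisfies Lemma~\ref{lem:sard}, and define $I$ and $\cM$ as there. Since $H\neq0$, we have $|I|<n$. So there are an index $j\notin I$ and a vector $u$ with $\ip{u}{z_i}=1$ for all $i\in I$. Because $z_j^\top Hz_j=0$ and $Hz_j\neq0$, the matrix $H$ is indefinite.

We first reduce to $I=\emptyset$. Put $G=\Id+\epsilon z_ju^\top$ with $\epsilon>0$ small. By Lemma~\ref{lem:sard} and the implicit function theorem, there is $H'\in\cM$ near $H$ with
\[
(Gz_i)^\top H'(Gz_i)=0\qquad(i\notin I).
\]
The vector $Gz_j$ is a nonzero multiple of $z_j$, so $z_j^\top H'z_j=0$. For $i\in I$ we have $Gz_i=z_i+\epsilon z_j$ and $H'z_i=0$. Therefore
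\[
(Gz_i)^\top H'(Gz_i)=\epsilon^2z_j^\top H'z_j=0,\qquad H'Gz_i=\epsilon H'z_j\neq0.
\]
For $i\notin I$, continuity gives $H'Gz_i\neq0$. Thus $G^\top H'G$ lies in $\ker\cZ$, has the signature of $H$, and annihilates no $z_i$. We replace $H$ by this matrix.

Now apply Lemma~\ref{lem:sard} with $I=\emptyset$. Every tangent vector at $H$ to the fixed-rank manifold vanishes as a quadratic form on $\ker H$. By the lemma, some tangent vector $\dot H$ satisfies $\cZ(\dot H)=-\cZ(\Id)$. Then $\Id+\dot H$ lies in $\ker\cZ$ and is positive definite on $\ker H$. For small $t>0$, the matrix $\widehat H=H+t(\Id+\dot H)$ is therefore invertible, with $\nu(\widehat H)=\nu(H)$.
\end{proof}

\subsection{No Design of $2n-1$ Vectors Is Complete}

\begin{prop}\label{prop:one}
If $n\geq3$, then $m^*(n,1)\geq2n$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:basic}(b), it suffices to show that no $2n-1$ vectors in general position are $1$-complete. Let $V$ be the three-dimensional subspace orthogonal to $z_{n+3},\dots,z_{2n-1}$. For $i\leq n+2$, let $\ell_i$ be the restriction of $\ip{z_i}{\cdot}$ to $V$. Any three of these forms are independent.

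Three of the planes $\ell_i=0$ bound a closed triangular cone that the other planes meet only at the origin. To see this, start with three planes and add the others one at a time. A new plane contains no extreme ray of the current cone, so it either misses the cone or cuts off a smaller triangular one. After relabeling and changing signs, the cone is $\{\ell_1,\ell_2,\ell_3\geq0\}$.

The linear dependencies among $z_1,\dots,z_{n+2}$ form a two-dimensional space. For $k=1,2,3$, let $\lambda^k$ be a nonzero dependency with $\lambda^k_k=0$. All its other entries are nonzero, by general position. The vectors $\lambda^1,\lambda^2,\lambda^3$ are linearly dependent, so
\[
0=\det(\lambda^k_i)_{k,i\leq3}=\lambda^1_2\lambda^2_3\lambda^3_1+\lambda^1_3\lambda^2_1\lambda^3_2 .
\]
Hence the product $(\lambda^1_2\lambda^1_3)(\lambda^2_1\lambda^2_3)(\lambda^3_1\lambda^3_2)$ is negative. By symmetry, we may assume that $\lambda=\lambda^1$ satisfies $\lambda_2\lambda_3<0$.

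Let $p$ and $q$ generate the extreme rays $\{\ell_1=\ell_2=0\}$ and $\{\ell_1=\ell_3=0\}$ of the cone. Put $a(t)=(1-t)p+tq$ and $b=q-p$, and define
\[
\phi(t)=\sum_{i=2}^{n+2}\lambda_i\frac{\ell_i(b)^2}{\ell_i(a(t))},\qquad 0<t<1 .
\]
This function is continuous. As $t\to0$, only the term $i=2$ is unbounded, and it has the sign of $\lambda_2$. As $t\to1$, only the term $i=3$ is unbounded, and it has the sign of $\lambda_3$. So $\phi$ has a zero $t_0$. Let $a=a(t_0)$.

Up to scale, $\lambda$ is the only dependency among $z_2,\dots,z_{n+2}$. The equation $\phi(t_0)=0$ therefore yields $c\in\R^n$ with
\[
2\ip{c}{z_i}=\ell_i(b)^2/\ell_i(a),\qquad 2\leq i\leq n+2 .
\]
All remaining sensing vectors are orthogonal to $a$ and $b$. Hence $H=bb^\top-ac^\top-ca^\top$ lies in $\ker\cZ$. On the hyperplane $a^\perp$, the quadratic form of $H$ is $\ip b\cdot^2$. This form is PSD, and it is nonzero because $a$ and $b$ are independent. Thus $H\neq0$ and $\nu(H)\leq1$.
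\end{proof}

\subsection{A Parity Obstruction in Higher Rank}\label{sec:odd}

By \citet{HT}, the complex projective variety of symmetric $n\times n$ matrices of rank at most $n-q$ has degree
\begin{equation}\label{eq:degree}
\prod_{j=1}^{q}\binom{n+q-j}{j}\Big/\binom{2j-1}{j}.
\end{equation}
Take $q=n-2r$ and $n-r=2^k$, so that $n+q=2^{k+1}>2q$. Then
\[
j!\binom{n+q-j}{j}=\prod_{i=j}^{2j-1}(2^{k+1}-i),\qquad j!\binom{2j-1}{j}=\prod_{i=j}^{2j-1}i .
\]
Corresponding factors contain the same power of two, so the degree is odd. This is a case of a result of \citet{FFL}.

\begin{prop}\label{prop:odd}
If $n-r$ is a power of two, then $m^*(n,r)\geq D+1$.
\end{prop}

\begin{proof}
Suppose that a design of size $D$ is $r$-complete. Since $\Id\notin\ker\cZ$, the space $\ker\cZ+\R\,\Id$ has codimension at most $D-1$.

Call $H\neq0$ \emph{balanced} if $\nu(H)\leq r$ and $\nu(-H)\leq r$. The space above contains no balanced matrix. Otherwise, after a change of sign, we would have $H+t\,\Id\in\ker\cZ$ with $H$ balanced and $t\geq0$. This matrix has at most $r$ negative eigenvalues, so it is zero by Lemma~\ref{lem:basic}(a). That is impossible, because $H$ is nonzero and has rank at most $2r<n$.

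Balanced matrices of unit norm form a compact set. The real subspaces of codimension $D-1$ that avoid them thus form a nonempty open set, and we choose a generic subspace $K$ from it. Its complexification meets the projective variety of rank at most $2r$ transversally, in matrices of rank exactly $2r$. The number of intersection points is the odd number \eqref{eq:degree}. Nonreal points come in conjugate pairs, so $K$ contains an odd number of real lines of rank $2r$.

None of these lines is balanced. Each therefore contains exactly one matrix of unit norm with more than $r$ positive eigenvalues. For $p>r$, let $M_p$ be the manifold of unit-norm matrices with $p$ positive and $2r-p$ negative eigenvalues. We have shown that $\sum_{p>r}|K\cap M_p|$ is odd. We obtain a contradiction by showing that each term is even.

Let $\pi$ be a linear map onto $\R^{D-1}$ with kernel $K$. We have $\dim M_p=D-1$. The set $B$ of unit-norm matrices of rank less than $2r$ has dimension
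\[
D-1-(n-2r+1)\leq D-3 .
\]
Thus $\pi(B)$ is a compact semialgebraic set of codimension at least two, and its complement is connected. Since $M_p\cup B$ is compact, the restriction of $\pi$ to $M_p$ is proper over this complement. Its degree modulo two is therefore constant there, and it is zero because the image is bounded. By the choice of $K$, the origin lies outside $\pi(B)$ and is a regular value. Hence $|K\cap M_p|$ is even.
\end{proof}

\subsection{A Matching Design}

Let $v(t)=(1,t,\dots,t^{n-1})^\top$. For a symmetric matrix $H$, write
\[
H(s,t)=v(s)^\top Hv(t),\qquad h_k(t)=v^{(k)}(t)^\top Hv^{(k)}(t).
\]

\begin{lemma}\label{lem:order}
For each symmetric $H\neq0$ there is an integer $j\geq0$, called its \emph{order}, with the following properties. We have $h_k=0$ for $k<j$, and $h_j$ is a nonzero polynomial of degree at most $2n-2-4j$. Moreover $\nu(H)\geq j$, and $\nu(H)\geq j+1$ unless $h_j\geq0$ on $\R$.
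\end{lemma}

The proof is in Appendix~\ref{app:order}. The lemma suggests using $D$ measurements to force $h_0=\dots=h_{r-1}=0$. Every remaining $H\neq0$ with $\nu(H)\leq r$ then has $h_r\geq0$, and one positive average of $h_r$ detects it. That average is not a rank-one measurement, but a small alternating perturbation imitates it.

Put $N=2n+2-4r$, and consider the vectors
\begin{align}
&v^{(k)}(i), && 0\leq k\leq r-2,\quad 0\leq i\leq 2n-2-4k,\label{eq:first}\\
&v^{(r-1)}(i)+(-1)^i\delta\,v^{(r+1)}(i), && 0\leq i\leq N+1.\label{eq:second}
\end{align}
Their number is $1+\sum_{k<r}(2n-1-4k)=D+1$.

\begin{prop}\label{prop:upper}
For all sufficiently small $\delta>0$, the design \eqref{eq:first}--\eqref{eq:second} is $r$-complete.
\end{prop}

\begin{proof}
A nonzero matrix whose measurements \eqref{eq:first} vanish has order at least $r-1$, so $\deg h_{r-1}\leq N$. Write $g(t)=v^{(r-1)}(t)^\top Hv^{(r+1)}(t)$. The measurements \eqref{eq:second} vanish when
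\begin{equation}\label{eq:perturbed}
h_{r-1}(i)+2(-1)^i\delta\,g(i)+\delta^2h_{r+1}(i)=0,\qquad0\leq i\leq N+1 .
\end{equation}
Multiply by $(-1)^i\binom{N+1}i$ and sum. This finite difference annihilates $h_{r-1}$, and dividing by $2\delta$ gives
\begin{equation}\label{eq:average}
\sum_{i=0}^{N+1}\binom{N+1}{i}g(i)=O(\delta\|H\|_F).
\end{equation}

Suppose the proposition fails along a sequence $\delta\to0$. Choose kernel elements of unit norm with at most $r$ negative eigenvalues, and let $H$ be a limit point. Then $H\neq0$, $\nu(H)\leq r$, and the measurements \eqref{eq:first} vanish on $H$. By \eqref{eq:perturbed}, its polynomial $h_{r-1}$ has $N+2$ zeros and so vanishes. Lemma~\ref{lem:order} now shows that $H$ has order $r$, and that $h_r$ is nonnegative, nonzero, and of degree at most $N-4$.

Since $0=h_{r-1}''=2g+2h_r$, the limit of \eqref{eq:average} reads $\sum_i\binom{N+1}ih_r(i)=0$. So $h_r$ has $N+2$ zeros, a contradiction.
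\end{proof}

\subsection{Concluding the Proof}

If $m<n$, then $\ker\cZ$ contains a nonzero PSD matrix. Every feasible set is then unbounded, and (a) holds. Now let $m\geq n$, and take a design that satisfies Proposition~\ref{prop:lift} and is not $r$-complete. By Lemma~\ref{lem:basic}(a) and that proposition, its kernel contains an invertible $\widehat H$ with $1\leq\nu(\widehat H)\leq r$. Lemma~\ref{lem:basic}(c) gives (a). Part (b) follows from Propositions~\ref{prop:one}, \ref{prop:odd} and~\ref{prop:upper}. \hfill$\blacksquare$

\begin{remark}
Proposition~\ref{prop:upper} concerns exact data. We do not claim dimension-free stability under noise for this design.
\end{remark}

\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}

An arbitrary design need not satisfy Lemma~\ref{lem:sard}. We instead collect all of its degeneracies in a proper subspace $S$, and build kernel elements whose quadratic forms vanish on $S$.

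If the vectors do not span $\R^n$, every feasible set is unbounded. So assume that they span, and discard any zero vectors. If they form a basis, repeat one of them, which is allowed because $n+1<3n/2$. We may thus assume that the vectors are nonzero, spanning and linearly dependent.

\subsection{Isolating the Degeneracies}

\begin{lemma}\label{lem:subspace}
There is a subspace $\{0\}\neq S\neq\R^n$ with the following properties, where $T=\{i:z_i\notin S\}$ and $\Pi$ is the orthogonal projector onto $S^\perp$.
\begin{enumerate}
\item[(i)] The vectors $z_i$, $i\in T$, are linearly independent.
\item[(ii)] The matrices $(\Pi z_i)(\Pi z_i)^\top$, $i\in T$, are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set of indices $J$, put $\psi(J)=2|J|-\dim\spn\{z_i:i\in J\}$. Deleting an index lowers $\psi$ by at least one. It lowers $\psi$ by two if the deleted vector lies in the span of the others. For a subspace $S$, define
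\[
\Psi(S)=2\dim S+\psi(\{i:z_i\notin S\}).
\]
Then $\Psi(\{0\})=2m-n<2n=\Psi(\R^n)$. Choose $S$ of largest dimension subject to $\Psi(S)<2n$. In particular, $S\neq\R^n$.

Suppose (i) fails. Then some $z_j$ with $j\in T$ is spanned by the other vectors indexed by $T$. Adjoining $z_j$ to $S$ raises $2\dim S$ by two and lowers $\psi$ by at least two. This contradicts the choice of $S$. So (i) holds, and it implies $S\neq\{0\}$ because the design is dependent.

Suppose (ii) fails. Then $\sum_{i\in J}\omega_i(\Pi z_i)(\Pi z_i)^\top=0$ for a nonempty $J\subseteq T$ and nonzero weights $\omega_i$. Let $A$ be the matrix with rows $(\Pi z_i)^\top$, $i\in J$, and let $k\geq1$ be its rank. Since $A^\top\mathrm{diag}(\omega)A=0$, the column spaces of $A$ and $\mathrm{diag}(\omega)A$ are orthogonal subspaces of $\R^J$ of dimension $k$. Hence $|J|\geq2k$. Adjoining the $z_i$, $i\in J$, to $S$ raises $2\dim S$ by $2k$ and lowers $\psi$ by at least $2k$. This is again a contradiction.
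\end{proof}

\subsection{Concluding the Proof}

Choose a nonzero $a\in S^\perp$ with $\ip a{z_i}\neq0$ for all $i\in T$. Consider the equations
\begin{equation}\label{eq:system}
z_i^\top Pz_i=2\ip a{z_i}\ip x{z_i},\qquad i\in T,
\end{equation}
where $x\in\R^n$ and $P$ is symmetric with range in $S^\perp$. By (i), some $x_0$ solves them with $P=\Pi$. By (ii), they can be solved for $P$ given any $x$. So there is an affine map $x\mapsto P(x)$ that solves \eqref{eq:system} and has $P(x_0)=\Pi$. For $z_i\in S$, both sides of \eqref{eq:system} vanish. Therefore
\[
H(x)=P(x)-ax^\top-xa^\top\in\ker\cZ\qquad\text{for all }x\in\R^n .
\]

Let the columns of $E$ be an orthonormal basis of $S^\perp$. Then $H(x)=B(x)M(x)B(x)^\top$, where
\[
B(x)=\begin{pmatrix}x&E\end{pmatrix},\qquad
M(x)=\begin{pmatrix}0&-a^\top E\\-E^\top a&E^\top P(x)E\end{pmatrix}.
\]
Since $S\neq\{0\}$, we can choose $x_1\notin S^\perp$ so close to $x_0$ that $E^\top P(x_1)E\succ0$. Then $B(x_1)$ has independent columns. Taking a Schur complement shows that $M(x_1)$ is invertible, with exactly one negative eigenvalue. So $H(x_1)$ has the same range as $B(x_1)$, a nonzero positive part, and a negative part of the form $y_1y_1^\top$.

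For small $\epsilon>0$, write $(1+\epsilon)y_1=B(x_1)\xi$. At $x=x_1$ we then have
\begin{equation}\label{eq:strict}
M(x)+\xi\xi^\top\succ0,\qquad\|B(x)\xi\|_2^2<\|H(x)\|_F .
\end{equation}
Both inequalities are strict. We may therefore perturb $\xi$ so that its first entry $\xi_1$ is nonzero, and \eqref{eq:strict} persists for all $x$ near $x_1$.

For such $x$, put $y=B(x)\xi$. The matrix
\[
yy^\top+H(x)=B(x)\big(M(x)+\xi\xi^\top\big)B(x)^\top
\]
lies in $F(yy^\top)$, and its distance from $yy^\top$ exceeds $\|yy^\top\|_F$. Finally, $y$ equals $\xi_1x$ plus a constant vector, so it ranges over a nonempty open subset of $\R^n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:iid}}\label{sec:iid}

We use the following theorem of \citet{WW}. If $N>d$ points are drawn independently from an absolutely continuous distribution on $\R^d$, then their convex hull contains the origin with probability at most
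\begin{equation}\label{eq:ww}
2^{1-N}\sum_{j=0}^{N-d-1}\binom{N-1}j .
\end{equation}
\citet{Leroux} combines \eqref{eq:ww} with a union bound to study the neighborliness of random polytopes, and our last step follows that pattern.

Adding measurements if necessary, assume $m=n+s$ with $s=\lfloor n/10\rfloor$. The claim is vacuous for $n\leq25$, so assume $s\geq1$. Almost surely the vectors are in general position and no $\ip{z_i}x$ vanishes. Replacing $z_i$ by $\sgn(\ip{z_i}x)z_i$, we may assume $\ip{z_i}x>0$. The vectors remain i.i.d.\ with a density.

Suppose that $F(xx^\top)$ contains no positive definite matrix. Then no $H\in\ker\cZ$ is positive definite on $x^\perp$, since otherwise $xx^\top+\epsilon H\succ0$ for small $\epsilon>0$. Matrices that are positive definite on $x^\perp$ form an open convex cone. Separating it from $\ker\cZ$ gives a nonzero $\Omega=\sum_i\omega_iz_iz_i^\top$ that has nonnegative inner product with the closure of the cone. This closure contains all PSD matrices and all matrices $\pm(xu^\top+ux^\top)$. Hence
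\begin{equation}\label{eq:certificate}
\Omega\succeq0,\qquad\Omega x=\sum_i\omega_i\ip{z_i}x\,z_i=0 .
\end{equation}

At most $s$ weights are negative. Otherwise some $w\neq0$ is orthogonal to all $z_i$ with $\omega_i\geq0$, and then $w^\top\Omega w<0$. Choose a set $K$ of $s$ indices containing all those with negative weight. Some weight outside $K$ is positive, because the vectors indexed by $K$ are independent. Project \eqref{eq:certificate} onto the orthogonal complement of these vectors. It follows that the origin is in the convex hull of the other $n$ projected vectors.

For fixed $K$, and conditionally on $(z_i)_{i\in K}$, these $n$ projections are i.i.d.\ with a density on a space of dimension $n-s$. Let $\mathsf h$ denote the binary entropy function. By \eqref{eq:ww} and a union bound over $K$, our supposition has probability at most
\[
\binom{n+s}s\,2^{1-n}\sum_{j<s}\binom{n-1}j\ \leq\ 2^{\,1-n+1.1n\,\mathsf h(1/11)+n\,\mathsf h(1/10)} .
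\]
Since $1.1\,\mathsf h(1/11)<0.49$ and $\mathsf h(1/10)<0.47$, this is at most $2^{1-n/25}$. \hfill$\blacksquare$

\section{Conclusion}

Under rank-one sensing, positivity attains the optimal order $nr$ but does not attain the degrees of freedom. For generic designs, recovering almost every matrix is as hard as recovering all of them, and the exact count is $2rn-2r^2+r+1$ when $r=1$ or $n-r$ is a power of two. We have not determined the count for other pairs $(n,r)$. For arbitrary designs and $r=1$, the least number of vectors that recovers almost every signal lies between $3n/2$ and $2n-1$. We expect the upper value to be correct, but have not proved it.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) If $X\in F(X_0)$ and $X_0$ has rank at most $r$, then $H=X-X_0$ lies in $\ker\cZ$ and has $\nu(H)\leq r$. Conversely, if $0\neq H\in\ker\cZ$ and $\nu(H)\leq r$, then $H_-$ has rank at most $r$, and $F(H_-)$ contains $H_+\neq H_-$.

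(b) The set $\{H:\|H\|_F=1,\ \nu(H)\leq r\}$ is compact. If $\cZ$ has no zero on it, then neither does any nearby linear map.

(c) Let $R$ be an orthogonal projector of rank $r-\nu(H)$ whose range lies in that of $H_+$. For small $\epsilon>0$, the matrix $X_0=(1+\epsilon)H_-+\epsilon R$ belongs to $\cP_r$. It satisfies $X_0+H\succ0$ and, since $H_+\neq0$, also $\|H\|_F>\|X_0\|_F$. Both conditions are open in $X_0$.

\section{Proof of Lemma~\ref{lem:sard}}\label{app:sard}

Fix the set $I$, the vectors $(z_i)_{i\in I}$ and the rank. These data determine $\cM$. Consider the open set of pairs $(H,z)$, with $H\in\cM$ and $z=(z_i)_{i\notin I}$, such that $Hz_i\neq0$ for all $i\notin I$. On this set, the map
\[
\Phi(H,z)=(z_i^\top Hz_i)_{i\notin I}
\]
has a surjective partial derivative $\partial_z\Phi$. Hence $\Sigma=\Phi^{-1}(0)$ is a manifold.

By Sard's theorem, almost every $z$ is a regular value of the projection $(H,z)\mapsto z$ on $\Sigma$. At any point above a regular value, each $\dot z$ extends to a tangent vector $(\dot H,\dot z)$ of $\Sigma$. Thus the image of $\partial_H\Phi$ contains that of $\partial_z\Phi$, and $\partial_H\Phi$ is surjective.

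The exceptional designs form a semialgebraic, hence measurable, set. Fubini's theorem and a finite union over $I$ and the rank complete the proof.

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

Write $H(s,t)=(s-t)^eG(s,t)$, where $G(t,t)$ is not identically zero. If $e$ were odd, then $G$ would be antisymmetric and would vanish on the diagonal. So $e=2j$, and $G$ has degree at most $n-1-2j$ in each variable. Put
\[
\Gamma_{kl}(t)=v^{(k)}(t)^\top Hv^{(l)}(t),\qquad0\leq k,l\leq2j .
\]
Differentiation gives $\Gamma_{kl}=0$ for $k+l<2j$, and $\Gamma_{kl}=(-1)^l(2j)!\,G(t,t)$ for $k+l=2j$. Since $h_k=\Gamma_{kk}$, this proves the claims about $h_0,\dots,h_j$.

Fix $t$ with $h_j(t)\neq0$. Shrinking the entries with $k+l>2j$ to zero leaves the nonzero determinant of $\Gamma(t)$ unchanged, so it preserves the signature. The resulting antidiagonal matrix splits into $j$ indefinite $2\times2$ blocks and the central entry $h_j(t)$. Thus $\nu(\Gamma(t))$ equals $j$ if $h_j(t)>0$, and $j+1$ if $h_j(t)<0$. Finally, $\nu(H)\geq\nu(\Gamma(t))$, because $\Gamma(t)$ has the form $A^\top HA$.

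\section{Proofs of Corollaries~\ref{cor:trace} and~\ref{cor:sphere}}\label{app:cor}

\parheading{Corollary~\ref{cor:trace}.} The second claim is part of Theorem~\ref{thm:generic}(b). With fewer than $2n-1$ vectors, $\cZ$ is not injective on the matrices $xx^\top$ \citep{BCE}, which gives the lower bound in the first claim.

For the upper bound, measure with $v(0),\dots,v(2n-2)$, and put
\[
Q=\sum_{i=0}^{2n-2}\big(v(i)v(i)^\top+v'(i)v'(i)^\top\big)\succ0 .
\]
Let $X\in F(xx^\top)$ differ from $xx^\top$, and set $H=X-xx^\top$. Then $h_0=0$ and $\nu(H)\leq1$. By Lemma~\ref{lem:order}, $h_1$ is nonnegative, nonzero, and of degree at most $2n-6$. So $\tr(QH)=\sum_ih_1(i)>0$. The substitution $X\mapsto Q^{1/2}XQ^{1/2}$ turns $\tr(QX)$ into the trace, and the sensing vectors into $Q^{-1/2}v(i)$.

\parheading{Corollary~\ref{cor:sphere}.} Let $n=d+1$, and represent the points $p_i$ by $z_i=(p_i,1)$. An invertible matrix $G$ maps them projectively into the unit sphere exactly when $G^\top\mathrm{diag}(1,\dots,1,-1)G\in\ker\cZ$. So a suitable transformation exists exactly when $\ker\cZ$ contains an invertible matrix with one negative eigenvalue.

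This condition is invariant under rescaling each $z_i$, so statements about null sets and open sets pass from designs to point configurations. For $m=2n-1$, the condition holds almost everywhere by Propositions~\ref{prop:lift} and~\ref{prop:one}. For $m=2n$, it fails on the nonempty open set of $1$-complete designs.

\end{document}
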